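# A short proof of distributed constrained optimal consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Qiu, Liu, and Xie (2016) for a continuous-time protocol that combines local averaging, projection and subgradient terms. The costs are convex and coercive, the constraint is closed and convex, and the subgradient gain tends to zero with infinite integral. The undirected network has bounded weights and is uniformly jointly connected with a dwell time or, more generally, in an integral sense. We show that the agents reach consensus and approach the constrained optimal set. The proof uses one Lyapunov function and one compactness argument, with no separate analysis of consensus or feasibility. It applies unchanged to individual constraint sets with nonempty intersection.

*Keywords:* Multi-agent systems; Optimal consensus; Set constraint; Subgradient flow; Switching network

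## 1. Introduction

In an optimal consensus problem, agents that communicate only with their neighbors must agree on a minimizer of the sum of their private costs. When a constraint is present, an algorithm has three things to deliver: agreement, feasibility and optimality.

In discrete time, Nedić and Ozdaglar (2009) combined averaging with subgradient steps, and Nedić, Ozdaglar, and Parrilo (2010) added a projection and proved convergence for non-summable, square-summable step sizes. Step sizes that are not square-summable were treated by Wang and Ren (2016) and by Liu, Qiu, and Xie (2017).

In continuous time, Shi, Johansson, and Hong (2013) used averaging and projection to reach the intersection of convex sets. Qiu, Liu, and Xie (2016) studied a protocol that also contains a subgradient term. They established constrained optimal consensus for non-smooth coercive convex costs, a common constraint set and uniformly jointly connected graphs, with a gain that need not be square-integrable. Lin, Ren, Yang, and Gui (2017) allowed individual constraint sets and balanced digraphs, for differentiable costs and particular state-dependent gains.

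For switching graphs, the proofs known to us establish agreement first and optimality afterwards. Wang and Ren import a consensus lemma. Lin et al. prove boundedness, then consensus and feasibility, and then optimality through estimates of the resulting errors. The tools set up by Qiu et al. include the spectral decomposition of the Laplacian, a comparison inequality for projections, and a non-smooth analysis of limit sets.

In this paper we prove the theorem of Qiu et al. without the agreement and feasibility stages. We follow only the distance from the joint state to the set of optimal consensus states. If this distance fails to decrease enough over a late time window, then the state hardly moves during that window. Joint connectivity can therefore be applied to a *constant* vector, for which it says just that values equal along the edges of a connected graph are all equal. No transition matrix, eigenvalue bound, robust consensus lemma or equation for the average state is needed. Beyond elementary convexity, the only result we quote is the existence theorem for differential inclusions.

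The ingredients have precedents. For a fixed graph, the protocol is a steepest descent system with a slowly vanishing control. Cabot (2004) proved convergence to the solution set for smooth systems of this kind in finite dimension, and Attouch and Czarnecki (2010) studied non-smooth ones. Our Lyapunov function is standard in that setting, but those results concern a fixed penalty function and do not cover switching graphs. The alternative "close to the optimal set, or getting closer" is classical for subgradient methods (Shor, 1985) and is also used by Wang and Ren. Measuring decrease over windows, and noting that small dissipation makes the state nearly constant, are ideas from the stability theory of time-varying systems (Anderson, 1977; Aeyels & Peuteman, 1998). Our contribution is to combine them in Lemma 2, which yields agreement, feasibility and optimality together.

Section 2 collects the background and Section 3 states the theorem. The whole proof is in Section 4. Section 5 gives two examples that mark the limits of the statement, and Section 6 concludes.

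We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $|x|_C$ for the distance from $x$ to a set $C$, and $[r]_+=\max\{r,0\}$. "Almost everywhere" is abbreviated to a.e.

## 2. Preliminaries

### 2.1. Time-varying graphs

An undirected network on the nodes $1,\dots,n$ is given by measurable weights $a_{ij}(t)=a_{ji}(t)\ge0$, $t\ge0$. The pair $(i,j)$ is an edge at time $t$ if $a_{ij}(t)>0$. We call the network *integrally connected* (cf. Moreau, 2004) if there are $T,\mu>0$ such that, for every $t\ge0$, the pairs with

$$\int_t^{t+T}a_{ij}(r)\,dr\ge\mu$$

form a connected graph on the $n$ nodes.

This includes the usual switching model. In that model the nonzero weights are at least some $a_*>0$, and changes of the edge set are separated by a dwell time $\tau>0$. The graph is also *uniformly jointly connected*: for some $T_0>0$, the union of the edge sets over every interval $[t,t+T_0)$ is connected. An edge present at some time in $[t+\tau,t+\tau+T_0)$ is then present throughout a subinterval of $[t,t+T_0+2\tau]$ of length $\tau$. So we may take $T=T_0+2\tau$ and $\mu=a_*\tau$.

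### 2.2. Convex sets and functions

The projection $P_C$ onto a nonempty closed convex set $C$ satisfies $\langle P_C(x)-z,P_C(x)-x\rangle\le0$ for all $z\in C$. Equivalently,

$$\langle x-z,\,P_C(x)-x\rangle\le-|x|_C^2,\qquad z\in C. \tag{1}$$

A convex function $f:\mathbb R^m\to\mathbb R$ is continuous. Its subdifferential $\partial f(x)$ is the set of vectors $s$ such that

$$\langle x-z,\,-s\rangle\le f(z)-f(x)\qquad\text{for all }z. \tag{2}$$

The map $\partial f$ is upper semicontinuous, has nonempty compact convex values, and is bounded on bounded sets (Hiriart-Urruty & Lemaréchal, 2001). We call $f$ *coercive* if $f(x)\to\infty$ as $|x|\to\infty$.

### 2.3. Differential inclusions

A solution of $\dot x\in\Phi(t,x)$ is a locally absolutely continuous function that satisfies the inclusion a.e. Suppose that $\Phi$ has nonempty compact convex values, is measurable in $t$ and upper semicontinuous in $x$, and is bounded by a locally integrable function of $t$ on each bounded set of states. Then a local solution exists from every initial state, and a solution that stays bounded on a finite interval can be continued beyond it (Filippov, 1988, §7).

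## 3. Problem formulation and main result

Agent $i$ has a state $x_i\in\mathbb R^m$, a cost $f_i:\mathbb R^m\to\mathbb R$ and a constraint set $X_i\subseteq\mathbb R^m$. The agents are to solve

$$\min_{z\in X}F(z),\qquad F=\sum_i f_i,\qquad X=\bigcap_i X_i, \tag{3}$$

using the protocol

$$\dot x_i\in\sum_j a_{ij}(t)(x_j-x_i)+\big(P_{X_i}(x_i)-x_i\big)-\alpha(t)\,\partial f_i(x_i). \tag{4}$$

The problem of Qiu et al. (2016) is the case $X_1=\dots=X_n=X$.

**Assumption 1.** Each $f_i$ is convex and coercive, each $X_i$ is closed and convex, and $X\neq\emptyset$.

**Assumption 2.** The network is undirected and integrally connected, with constants $T$ and $\mu$, and its weights are bounded by a constant $a^*$.

**Assumption 3.** The gain $\alpha$ is nonnegative and locally integrable, $\alpha(t)\to0$ as $t\to\infty$, and $\int_0^\infty\alpha=\infty$.

By Assumption 1, problem (3) has a finite optimal value $F^*$ and a nonempty compact convex set of minimizers $X^*$.

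**Theorem 1.** *Under Assumptions 1–3, system (4) has a solution from every initial state. Every maximal solution is defined and bounded on $[0,\infty)$, and satisfies*

$$\lim_{t\to\infty}|x_i(t)-x_j(t)|=0,\qquad \lim_{t\to\infty}|x_i(t)|_{X^*}=0\qquad\text{for all }i,j. \tag{5}$$

*In particular $F(x_i(t))\to F^*$, and if (3) has a unique minimizer, then all agents converge to it.*

**Remark 1.** Only the abstract, introduction and preliminaries of Qiu et al. (2016) were available to us, so Theorem 1 formalizes the result as it is described there. Two points of interpretation are settled in Section 5. Uniform joint connectivity must be accompanied by a dwell time or a substitute such as Assumption 2. Also, when $X^*$ has more than one point, (5) cannot in general be replaced by convergence to a single point.

## 4. Convergence analysis

For $y=(y_1,\dots,y_n)\in\mathbb R^{mn}$, define

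$$D(t,y)=\sum_{i<j}a_{ij}(t)|y_i-y_j|^2+\sum_i|y_i|_{X_i}^2,\qquad g(y)=\sum_i f_i(y_i)-F^*.$$

The function $g$ may take negative values, but it is continuous, bounded below and coercive, because every $f_i$ is.

Section 2.3 applies to (4). Fix a maximal solution $x=(x_1,\dots,x_n)$ and put

$$S=\{(z,\dots,z):z\in X^*\},\qquad V(t)=\tfrac12|x(t)|_S^2 .$$

To prove (5) it suffices to show that $V(t)\to0$.

### 4.1. The Lyapunov inequality

**Lemma 1.** *The solution $x$ is defined and bounded on $[0,\infty)$, and there is a constant $c$ such that, a.e.,*

$$\dot V(t)\le-D(t,x(t))-\alpha(t)\,g(x(t)), \tag{6}$$

$$|\dot x(t)|\le c\Big(\sqrt{D(t,x(t))}+\alpha(t)\Big). \tag{7}$$

**Proof.** Since $|\cdot|_S$ is Lipschitz, $V$ is locally absolutely continuous. Fix $t>0$ at which $V$ and $x$ are differentiable and (4) holds, and let $p=(z,\dots,z)=P_S(x(t))$. The function $r\mapsto\frac12|x(r)-p|^2-V(r)$ is nonnegative and vanishes at $r=t$, so its derivative there is zero. Thus

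$$\dot V(t)=\sum_i\langle x_i-z,\dot x_i\rangle .$$

Substitute the three terms of (4). By symmetry of the weights, the averaging terms contribute $-\sum_{i<j}a_{ij}|x_i-x_j|^2$. By (1), the projection terms contribute at most $-\sum_i|x_i|_{X_i}^2$. By (2) and $F(z)=F^*$, the subgradient terms contribute at most $-\alpha g(x)$. This proves (6).

Choose $M\ge V(0)$ such that $\frac12|y|_S^2\le M$ on the compact set $\{g\le0\}$. By (6), $\dot V\le0$ at almost every time at which $V>M$. Hence $V\le M$ throughout. As $S$ is compact, $x$ is bounded, and so it is defined on $[0,\infty)$.

The subgradients in (4) are therefore bounded along $x$. Since also $a_{ij}|x_j-x_i|\le\sqrt{a^*D}$ and $|P_{X_i}(x_i)-x_i|\le\sqrt D$, we obtain (7). □

### 4.2. Decrease over a window

**Lemma 2.** *For every $\varepsilon>0$ there are $\delta>0$ and $t_*\ge T$ such that*

$$V(t)\le\max\Big\{\varepsilon,\;V(t-T)-\delta\int_{t-T}^t\alpha\Big\}\qquad\text{for all }t\ge t_*. \tag{8}$$

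**Proof.** Suppose not. Then for every integer $k\ge1$, inequality (8) with $\delta=1/k$ fails at some $t_k\ge kT$. Thus $V(t_k)>\varepsilon$, and integrating (6) over $I_k=[t_k-T,t_k]$ gives

$$\int_{I_k}D(t,x(t))\,dt+\int_{I_k}\alpha(t)\,g(x(t))\,dt\;\le\;V(t_k-T)-V(t_k)\;<\;\frac1k\int_{I_k}\alpha . \tag{9}$$

*The state is nearly constant on $I_k$.* Since $g$ is bounded below and $\int_{I_k}\alpha\to0$, (9) implies

$$\int_{I_k}D(t,x(t))\,dt\to0. \tag{10}$$

By (7) and the Cauchy–Schwarz inequality, $\int_{I_k}|\dot x|\to0$. Since $D\ge0$ and $\alpha\ge0$, (9) also forces $g(x(r_k))<1/k$ for some $r_k\in I_k$. Pass to a subsequence along which $x(r_k)$ converges to a point $y$. Then

$$g(y)\le0,\qquad \max_{t\in I_k}|x(t)-y|\to0. \tag{11}$$

*The point $y$ lies in $S$.* The weights are bounded, so $D(t,\cdot)$ is continuous at $y$ uniformly in $t$. By (11) we may therefore replace $x(t)$ by $y$ in (10):

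$$\sum_{i<j}|y_i-y_j|^2\int_{I_k}a_{ij}\;+\;T\sum_i|y_i|_{X_i}^2\;\to\;0 .$$

Hence $y_i\in X_i$ for every $i$. Moreover, for large $k$, every pair with $\int_{I_k}a_{ij}\ge\mu$ has $y_i=y_j$. These pairs form a connected graph, so $y=(z,\dots,z)$ with $z\in X$. Now $g(y)\le0$ reads $F(z)\le F^*$, and thus $y\in S$.

It follows that $\varepsilon<V(t_k)\le\frac12|x(t_k)-y|^2\to0$, a contradiction. □

### 4.3. Proof of Theorem 1

Existence and boundedness were shown above. Fix $\varepsilon>0$ and take $\delta$ and $t_*$ from Lemma 2. For $t\ge t_*$, apply (8) at $t,t-T,t-2T,\dots$ for as long as these times are at least $t_*$. Since $\alpha\ge0$ and $V\le M$, this gives

$$V(t)\le\max\Big\{\varepsilon,\;M-\delta\int_{t_*}^t\alpha\Big\}.$$

The integral diverges, so $V(t)\le\varepsilon$ for all large $t$. Hence $V(t)\to0$, which proves (5). The final assertions follow because $F$ is continuous and $X^*$ is compact. □

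**Remark 2.** Symmetry of the weights can be replaced by balance, $\sum_ja_{ij}=\sum_ja_{ji}$, provided that $\hat a_{ij}=(a_{ij}+a_{ji})/2$ satisfies Assumption 2. The averaging terms in Lemma 1 then contribute $-\sum_{i<j}\hat a_{ij}|x_i-x_j|^2$, and $a_{ij}\le2\hat a_{ij}$ preserves (7). So the same proof works with $\hat a_{ij}$ in $D$. A positive constant gain on the projection term is handled by inserting that constant in the second sum of $D$.

## 5. Examples

The following examples are not used in the proof. They justify the two statements in Remark 1.

**Example 1** (Connected unions alone do not suffice). Take $n=2$, $m=1$, $X_1=X_2=\mathbb R$, $f_1(z)=\frac12(z-1)^2$ and $f_2(z)=\frac12(z+1)^2$. Let $a_{12}=1$ on the intervals $[k,k+2^{-k})$, $k=0,1,\dots$, and $a_{12}=0$ elsewhere. The union graph over every interval $[t,t+1)$ is connected.

Start from $x(0)=(1,-1)$, with any gain satisfying Assumption 3. The difference $d=x_1-x_2$ solves

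$$\dot d=-2a_{12}d+\alpha(2-d),\qquad d(0)=2,$$

and so stays in $[0,2]$. Therefore $\dot d\ge-2a_{12}d$. Since $\int_0^\infty a_{12}=2$, we get $d(t)\ge2e^{-4}$ for all $t$, and consensus fails.

**Example 2** (The states need not converge to a point). The construction is in the spirit of the ill-behaved regularization paths known in convex optimization; see Bolte and Pauwels (2022). We use one agent. On any network, identical agents with equal initial states can all follow the same trajectory.

Let $X=\{(u,v)\in\mathbb R^2:v\le0\}$. For $k\ge1$ put $v_k=2^{-k}$, $p_k=((-1)^k,v_k)$ and

$$h_k(u,v)=\tfrac1{16}v_k^2\big(1-(-1)^ku\big)-\tfrac12(v-v_k)^2 .$$

Define

$$f(u,v)=\tfrac12(v-1)^2+\big[|u|-1\big]_++\sup_{k\ge1}\,[h_k(u,v)]_+ .$$

This function is finite and coercive. It is convex because each $\frac12(v-1)^2+h_k$ is affine.

We have $h_k(p_k)=0$. For $j\ne k$ we have $h_j(p_k)\le0$, since $|v_k-v_j|\ge v_j/2$. So the last two terms of $f$ vanish at $p_k$. They do not both vanish at any other point of the line $v=v_k$, since that would require $|u|\le1$ and $(-1)^ku\ge1$.

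Set $\alpha_k=v_k/(1-v_k)$. The function $\frac12[v]_+^2+\frac12\alpha_k(v-1)^2$ is minimized only at $v=v_k$. Hence $p_k$ is the unique minimizer of the coercive convex function

$$E_k=\tfrac12|\cdot|_X^2+\alpha_kf .$$

While $\alpha\equiv\alpha_k$, the protocol reads $\dot x\in-\partial E_k(x)$, so

$$\frac{d}{dt}\,\tfrac12|x-p_k|^2\le E_k(p_k)-E_k(x).$$

Outside any neighborhood of $p_k$, the right side is at most a negative constant. Holding this gain therefore drives $x$ to $p_k$.

For $k=1,2,\dots$ in turn, hold $\alpha=\alpha_k$ for a time of at least $1/\alpha_k$, and until $|x-p_k|<1/k$. The resulting gain is positive and nonincreasing, and it satisfies Assumption 3. Yet both $(1,0)$ and $(-1,0)$ are limit points of the trajectory.

## 6. Conclusions

Under Assumptions 1–3, constrained optimal consensus follows from the Lyapunov inequality (6), the speed bound (7) and a compactness argument over one connectivity window. Agreement and feasibility need no estimates of their own, and individual constraint sets add nothing to the proof. The argument is qualitative and does not give a rate of convergence.
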